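\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\NV}{\mathsf{N}_{\mathrm{V}}}
\newcommand{\NS}{\mathsf{N}_{\mathrm{MS}}}
\newcommand{\alg}[1]{\textsf{\small #1}}

\title{One Pass Is Optimal: The Sample Complexity of Non-Convex\\ Stochastic Optimization in Euclidean and Riemannian Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the dimension-free sample complexity of finding an $\eps$-stationary point of a smooth expected loss. The estimator sees each sampled function in full and has unlimited computation. It still needs $\Theta(L\Delta\sigma^2/\eps^4)$ samples under bounded variance, and $\Theta(\sigma^2/\eps^2+L\Delta\sigma/\eps^3)$ samples under mean-square smoothness. These rates were known to be optimal for gradient queries, but the known lower bound on samples was of order $\sigma^2/\eps^2$. Riemannian \alg{SGD} and Riemannian \alg{PAGE}, which discard every sample after one iteration, are therefore minimax optimal among all estimators. The same construction gives the optimal rates under the Polyak--\L ojasiewicz condition. On hyperbolic space, the $\eps^{-3}$ bound persists when the expected loss is geodesically convex, and the curvature factor in the classical guarantee for Riemannian \alg{SGD} is statistically necessary. The hard instances have exponentially large dimension.
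\end{abstract}

\section{Introduction}

We consider the online problem
\begin{equation}\label{eq:problem}
\min_{x\in\M}\ f(x):=\E_{\xi\sim\mathcal D}[f(x,\xi)],
\end{equation}
where $\M$ is a complete Riemannian manifold and the distribution $\mathcal D$ is accessible only through independent samples. Examples include training a neural network on $\R^d$, principal component analysis on a sphere, and learning hyperbolic embeddings. When $f$ is non-convex, the usual goal is a point with $\|\nabla f(x)\|\le\eps$.

Let $L$ be the smoothness constant, $\Delta$ the initial suboptimality and $\sigma^2$ the gradient variance. Stochastic gradient descent (\alg{SGD}) reaches the goal with $O(L\Delta\sigma^2/\eps^4)$ samples \cite{GL}. If the sampled gradients are Lipschitz in mean square, variance reduction lowers this to $O(\sigma^2/\eps^2+L\Delta\sigma/\eps^3)$ \cite{SPIDER,PAGE}. The improvement carries over to manifolds \cite{RSPIDER}, and Demidovich, Malinovsky and Richt\'arik \cite{DMR} obtained it with the loopless method \alg{R-PAGE}.

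Arjevani et al.\ \cite{ACD} proved that both rates are optimal as counts of \emph{gradient queries}. Their result does not say how much \emph{data} is needed. A learner who holds a sample can revisit it, compute its Hessians, or minimize an empirical risk globally. The instances of \cite{ACD} rely on a hidden rotation, which is exposed once the sampled functions are read in full.

Foster et al.\ \cite{FSS} separated these two resources. For convex problems they showed that the sample complexity of stationarity is $\widetilde\Theta(\sigma^2/\eps^2)$, which can be far below the query complexity. To our knowledge, no larger sample lower bound was known without convexity. This leaves a basic question: are the exponents $3$ and $4$ the price of using the data once and only through gradients, or is the necessary information absent from the data?

\section{Contributions}

We show that the information is absent.
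\begin{itemize}
\item \textbf{Optimal sample complexity.} In sufficiently high dimension, every estimator needs as many samples as \alg{SGD} under bounded variance, and as many as \alg{R-PAGE} under mean-square smoothness, up to absolute constants (Corollary~\ref{cor:stat}). The minimax rates for the gradient norm are thus $n^{-1/4}$ and $n^{-1/3}$. The lower bounds transfer to nearly flat regions of arbitrary manifolds (Corollary~\ref{cor:manifold}).
\item \textbf{Polyak--\L ojasiewicz objectives.} With $\kappa=L/\mu$, the sample complexities of reaching excess risk $\eps$ are of order $\kappa\sigma^2/(\mu\eps)$ and $\sigma^2/(\mu\eps)+\kappa\sigma/\sqrt{\mu\eps}$, up to an additive $\kappa\log(\Delta/\eps)$ (Corollary~\ref{cor:pl}).
\item \textbf{A statistical price for curvature.} On hyperbolic space, $\Omega(\eps^{-3})$ samples are necessary even for a geodesically convex $f$. The minimax excess risk contains the factor $\sqrt\zeta$ from the analysis of Zhang and Sra \cite{ZS} (Corollary~\ref{cor:hyp}).
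\end{itemize}

\section{Preliminaries}

Throughout, $c,C>0$ denote absolute constants that may change between occurrences, and $m_0$ is a sufficiently large absolute constant. We fix $x^0\in\M$, with $x^0=0$ on $\R^d$, and write $f^*=\inf f$. For $v\in T_x\M$ and $y=\Exp_x(v)$, let $\Gamma_x^y$ be parallel transport along $t\mapsto\Exp_x(tv)$. A function is $L$-smooth if $\|\nabla f(y)-\Gamma_x^y\nabla f(x)\|\le L\|v\|$ for all such $x,v$.

\begin{assumption}[Smoothness and initial gap]\label{a:smooth}
The function $f$ is $L$-smooth and $f(x^0)-f^*\le\Delta$.
\end{assumption}
\begin{assumption}[Bounded variance]\label{a:var}
For all $x$, $\E\nabla f(x,\xi)=\nabla f(x)$ and $\E\|\nabla f(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[Mean-square smoothness]\label{a:ms}
Whenever $y=\Exp_x(v)$, we have $\E\|\nabla f(y,\xi)-\Gamma_x^y\nabla f(x,\xi)\|^2\le L^2\|v\|^2$.
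\end{assumption}
\begin{assumption}[P\L\ condition]\label{a:pl}
For all $x$, $2\mu(f(x)-f^*)\le\|\nabla f(x)\|^2$.
\end{assumption}

\begin{definition}[Sample complexity]
An \emph{estimator} is any measurable, possibly randomized, map from $n$ independent functions $f(\cdot,\xi_1),\dots,f(\cdot,\xi_n)$ to a point $\hat x\in\M$. Let $\NV$ be the least $n$ for which some estimator achieves $\|\nabla f(\hat x)\|\le\eps$ with probability at least $2/3$ on every problem satisfying Assumptions~\ref{a:smooth} and~\ref{a:var}. Define $\NS$ by adding Assumption~\ref{a:ms}. Define $\NV^{\rm PL}$ and $\NS^{\rm PL}$ by further adding Assumption~\ref{a:pl} and changing the goal to $f(\hat x)-f^*\le\eps$.
\end{definition}

\section{Riemannian PAGE}

We first recall the method whose optimality we prove. Write $\nabla f_B$ for an average over $B$ fresh samples. \alg{R-PAGE} \cite{DMR} starts from $g^0=\nabla f_B(x^0)$ and iterates
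\[
x^{t+1}=\Exp_{x^t}(-\eta g^t),\qquad
g^{t+1}=\begin{cases}
\nabla f_B(x^{t+1})&\text{with probability }1/b,\\
\nabla f_b(x^{t+1})+\Gamma_{x^t}^{x^{t+1}}\big(g^t-\nabla f_b(x^t)\big)&\text{otherwise.}
\end{cases}
\]
The two terms $\nabla f_b$ share one batch, and the output is a uniformly chosen iterate. For $b=1$ this is minibatch \alg{R-SGD}. The following guarantee is essentially that of \cite{PAGE,DMR}. It is stated in \cite{DMR} for individually smooth samples, but its proof needs only Assumption~\ref{a:ms}.

\begin{theorem}[Known upper bounds]\label{thm:upper}
On every complete manifold, if $\eps\le\min\{\sigma,\sqrt{L\Delta}\}$, then
\[
\NV\le C\frac{L\Delta\sigma^2}{\eps^4},\qquad
\NS\le C\Big(\frac{\sigma^2}{\eps^2}+\frac{L\Delta\sigma}{\eps^3}\Big).
\]
If $\kappa=L/\mu\ge1$, $\nu=\sigma^2/(\mu\eps)\ge1$ and $\eps\le\Delta/2$, then
\[
\NV^{\rm PL}\le C\big(\kappa\nu+\kappa\log\tfrac\Delta\eps\big),\qquad
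\NS^{\rm PL}\le C\big(\nu+\kappa\sqrt\nu+\kappa\log\tfrac\Delta\eps\big).
\]
\end{theorem}

\section{Lower Bounds in the Non-Convex Online Setting}

\subsection{The hard instance}

The objective hides a long string of bits $u$. It has $m$ levels, and passing level $j$ requires knowing all but a $2^{-j}$ fraction of the bits. A sample reveals each bit with probability $1-\delta$. Its loss is a smoothed \emph{minimum} of all objectives consistent with the revealed bits.

At any point fixed in advance, this optimistic loss has nearly the correct gradient, so the variance is small. However, $n$ samples leave a $\delta^n$ fraction of the bits unseen, and no estimator passes more than $O(n)$ levels. Spreading the information of one sample over $k$ samples multiplies the variance and the sample complexity by $k$.

\begin{theorem}\label{thm:main}
Let $m\ge m_0$ be an integer, $k\ge1$ and $d\ge2^{Cm}$. There is a finite family of problems \eqref{eq:problem} on $\R^d$ with the following properties.
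\begin{enumerate}
\item[(a)] Each $f$ is $C$-smooth, $f(0)-f^*\le Cm$, and $f-f^*\le Cm\|\nabla f\|^2$ everywhere.
\item[(b)] The gradient variance is at most $Ck$, and Assumption~\ref{a:ms} holds with constant $C\sqrt k$. If $k=1$, every sample is $C$-smooth.
\item[(c)] For every estimator using $n\le cmk$ samples, there is a member of the family on which, with probability at least $1/2$,
\[
\|\nabla f(\hat x)\|\ge c\qquad\text{and}\qquad f(\hat x)-f^*\ge m/2.
\]
\end{enumerate}
\end{theorem}

\subsection{Optimal sample complexity}

Rescaling gives lower bounds that match Theorem~\ref{thm:upper} when $d$ is large, apart from its additive term $\kappa\log(\Delta/\eps)$.

\begin{corollary}\label{cor:stat}
On $\R^d$, if $\eps\le c\min\{\sigma,\sqrt{L\Delta}\}$, then
\[
\NV\ge c\frac{\sigma^2}{\eps^2}\min\Big\{\frac{L\Delta}{\eps^2},\log 2d\Big\},\qquad
\NS\ge c\frac{\sigma^2}{\eps^2}\min\Big\{1+\frac{L\Delta}{\sigma\eps},\log 2d\Big\}.
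\]
\end{corollary}

\begin{corollary}\label{cor:pl}
On $\R^d$, if $\kappa\ge1$, $\nu=\sigma^2/(\mu\eps)\ge C$ and $\eps\le c\Delta$, then
\[
\NV^{\rm PL}\ge c\nu\min\{\kappa,\log 2d\},\qquad
\NS^{\rm PL}\ge c\nu\min\{1+\kappa/\sqrt\nu,\log 2d\}.
\]
\end{corollary}

Call $r_0$ a \emph{flatness radius} of $\M$ if normal coordinates at $x^0$ exist on the ball of radius $r_0$ and, on that ball, the metric has eigenvalues in $[1/2,2]$ and the Christoffel bilinear map has norm at most $1/r_0$. Every manifold has a positive flatness radius. To exclude outputs such as a maximizer on a compact manifold, the next statement also asks for descent.

\begin{corollary}\label{cor:manifold}
Let $\M$ have dimension $d$ and flatness radius $r_0$, and let $\eps\le c\sigma$. Require the output to satisfy both $\|\nabla f(\hat x)\|\le\eps$ and $f(\hat x)\le f(x^0)$. Put $T=L\Delta/\eps^2$ under Assumptions~\ref{a:smooth}--\ref{a:var}, and $T=L\Delta/(\sigma\eps)$ under Assumptions~\ref{a:smooth}--\ref{a:ms}. If $C\le T\le c\log d$ and $\Delta\le c\eps r_0\sqrt T$, then at least $cT\sigma^2/\eps^2$ samples are necessary.
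\end{corollary}

\section{Geodesically Convex Objectives on Hyperbolic Space}

On $\R^d$, convexity of $f$ allows $\widetilde O(\sigma^2/\eps^2+\sqrt{L\Delta}/\eps)$ stochastic gradients, even if the samples are non-convex \cite{FSS}. Negative curvature removes this advantage. Diverging geodesics amplify small errors in the hidden string, so the objective itself can be convex. Let $\mathbb H^d$ have curvature $-1$.

\begin{theorem}\label{thm:hyp}
Let $m\ge m_0$ be an integer, $k\ge1$ and $d>3^m$. There is a finite family of problems on $\mathbb H^d$ such that:
\begin{enumerate}
\item[(a)] Each $f$ is geodesically convex, has a minimizer within distance $m+2$ of $x^0$, and satisfies $f(x^0)-f^*\le m+3$.
\item[(b)] $\E\|\nabla f(x,\xi)\|^2\le49k$ for all $x$, and Assumption~\ref{a:ms} holds with constant $7\sqrt k$.
\item[(c)] For every estimator using $n\le mk/20$ samples, there is a member on which, with probability at least $1/2$, both $\|\nabla f(\hat x)\|\ge1/2$ and $f(\hat x)-f^*\ge m/2$.
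\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:hyp}
Consider geodesically convex $f$ on $\mathbb H^d$, with $d$ sufficiently large in terms of the other parameters.
\begin{enumerate}
\item[(a)] If $L=\sigma$ and $\eps\le c\min\{\sigma,\Delta\}$, then $\NS=\Theta(L\Delta\sigma/\eps^3)$, as without convexity.
\item[(b)] Suppose that a minimizer lies within distance $D\ge C$ of $x^0$, and that $\E\|\nabla f(x,\xi)\|^2\le G^2$. For $n\ge D$, the minimax expected excess risk is $\Theta(GD\sqrt{\zeta/n})$, where $\zeta=D\coth D$.
\end{enumerate}
\end{corollary}

\section{Conclusion}

The dimension-free online guarantees of \alg{R-SGD} and \alg{R-PAGE} are limits of the data. Extra passes, higher derivatives and global optimization cannot improve them.

Two questions remain open. First, our instances have exponential dimension, whereas the query bounds of \cite{ACD} need only polynomial dimension. In polynomial dimension, Corollary~\ref{cor:stat} exceeds $\sigma^2/\eps^2$ only by a logarithmic factor. Second, our tight bounds control only second moments. If every sample must be $L$-smooth, the case $k=1$ of our proof gives $\Omega(L\Delta/\eps^2)$ for $\sigma\ge C\eps$. We do not know whether $\eps^{-3}$ samples are necessary for that smaller class.

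\appendix

\section{Extended Related Work}

\subsection{Query lower bounds}
Chains with monotone partial derivatives and a soft projection appear in \cite{CDHS}. Making informative samples rare, and the resulting parameter scaling, come from \cite{ACD}. Peng, Tang and Jia \cite{PTJ} prove tight finite-sum query bounds under individual smoothness. For geodesically convex problems, the effect of curvature on query complexity was established in \cite{HM,CB} and made tight for Lipschitz objectives in \cite{Cri,Wu}. These results count oracle calls. They do not bound the number of samples needed by an estimator that reads whole functions.

\subsection{Generalization}
Shalev-Shwartz et al.\ \cite{SSSS} used exponentially many coordinates, some missed by every sample, to show that empirical risk minimization can fail. See also \cite{Fel,AKL}. Those examples defeat particular learning rules, while \alg{SGD} solves them at the parametric rate. We borrow the missed coordinates and amplify their effect until every rule fails. Our smoothing step is the sup-convolution of \cite{LL}, and our noise model uses randomized multilevel estimation \cite{RG}.

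\section{R-PAGE: Proof of Theorem~\ref{thm:upper}}

We follow \cite{PAGE,DMR}. Let $\eta=1/(2L)$ and $s_t=\E\|g^t-\nabla f(x^t)\|^2$. Batches are fresh and transport is an isometry, so
\[
s_{t+1}\le\Big(1-\frac1b\Big)\Big(s_t+\frac{L^2\eta^2}{b}\E\|g^t\|^2\Big)+\frac{\sigma^2}{bB}.
\]
Assumption~\ref{a:ms} is needed here only if $b>1$. Smoothness gives
\[
\E f(x^{t+1})\le\E f(x^t)-\tfrac\eta2\E\|\nabla f(x^t)\|^2-\tfrac\eta4\E\|g^t\|^2+\tfrac\eta2s_t.
\]
Add $\eta b/2$ times the first inequality to the second and sum over $K$ steps. This yields
\[
\E\|\nabla f(\hat x)\|^2\le\frac{4L\Delta}{K}+\frac{\sigma^2}{B}\Big(1+\frac bK\Big).
\]
The right side is at most $\eps^2$ for $B=\lceil4\sigma^2/\eps^2\rceil$ and $K=b+\lceil8L\Delta/\eps^2\rceil$. The expected number of samples is at most $B+K(b+B/b)$. Take $b=1$ or $b=\lceil\sqrt B\rceil$.

The argument needs the bound $\Delta$ only in expectation. Under Assumption~\ref{a:pl}, a run with accuracy $\sqrt{\mu\Delta}$ halves this bound. Restarting and summing the costs gives the P\L\ rates. Markov's inequality, applied to the error and to the sample count, gives success probability $2/3$ at a constant-factor cost. \qed

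\section{The Non-Convex Instance: Proof of Theorem~\ref{thm:main}}

\subsection{Ideal objectives}

Let $N=16^m$ and $a_j=2^j/N$ for $1\le j\le m$. Let $h$ be the Hamming distance on $\{\pm1\}^N$. Choose unit vectors $\phi_j(v)$, $v\in\{\pm1\}^N$, such that
\begin{equation}\label{eq:kernel}
\big|\langle\phi_j(v),\phi_j(w)\rangle-e^{-a_jh(v,w)}\big|\le N^{-2}.
\end{equation}
The kernel is realized exactly by $e_{v_1}\otimes\dots\otimes e_{v_N}$, where $e_\pm\in\R^2$ are unit vectors with inner product $e^{-a_j}$. By the Johnson--Lindenstrauss lemma \cite{JL}, any $P$ unit vectors can be replaced by unit vectors in dimension $O(\tau^{-2}\log P)$, with inner products changed by at most $\tau$. So \eqref{eq:kernel} can be achieved in dimension $O(N^5)$. Split $z\in\R^d$ into $m$ blocks $z_j$ of at least this size, padding the $\phi_j(v)$ with zeros.

Put $q(y)=y/\sqrt{1+\|y\|^2}$ and $t_j(z,v)=\langle q(z_j),\phi_j(v)\rangle$. For a small absolute constant $\lambda>0$, define
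\[
\Psi(t)=t_1+\sum_{j=2}^m(t_{j-1})_+^2(2+t_j),\qquad
F_v(z)=\frac\lambda2\|z\|^2-\Psi(t(z,v)).
\]
With the convention $t_0=1$, on $[-1,1]^m$ we have
\begin{equation}\label{eq:partials}
(t_{j-1})_+^2\le\partial_j\Psi(t)\le7.
\end{equation}
The map $q$ is $1$-Lipschitz with bounded second derivative, and each summand of $\Psi$ involves at most two consecutive blocks. Hence every $F_v$ is $\ell$-smooth for an absolute constant $\ell\ge1$.

By rotation invariance, $F^*=\min F_v$ does not depend on $v$. Using $\Psi\le3m$ and testing $q(z_j)=0.9\,\phi_j(v)$ gives $-3m\le F^*\le-2m$.

\begin{lemma}\label{lem:chain}
There are absolute constants $\lambda,c_0\in(0,1/100)$ with the following properties. Write $t_j=t_j(z,v)$ and $q_j^\perp=q(z_j)-t_j\phi_j(v)$.
\begin{enumerate}
\item[(a)] If $\|\nabla F_v(z)\|\le c_0$, then all $t_j\ge1/2$, and $\sum_j\|q_j^\perp\|^2\le C\|\nabla F_v(z)\|^2$.
\item[(b)] For every $z$, $F_v(z)-F^*\le Cm\|\nabla F_v(z)\|^2$.
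\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $q_j=q(z_j)$ and $\alpha_j=\lambda(1-\|q_j\|^2)^{-2}$. Since $\|z_j\|^2=\|q_j\|^2/(1-\|q_j\|^2)$,
\[
\nabla_{z_j}F_v=Dq(z_j)e_j,\qquad e_j:=\alpha_jq_j-\partial_j\Psi(t)\,\phi_j(v).
\]
If $\|\nabla F_v\|\le1$, then \eqref{eq:partials} gives $\|z_j\|\le8/\lambda$. The eigenvalues of $Dq(z_j)$ are at least $(1+\|z_j\|^2)^{-3/2}$, so $\|e\|\le(1+64/\lambda^2)^{3/2}\|\nabla F_v\|$. Given $\lambda$, choose $c_0$ so that $\|e\|\le\lambda$.

Suppose inductively that $t_{j-1}\ge1/2$. Then $\partial_j\Psi\ge1/4$, so $\alpha_jt_j\ge1/4-\lambda\ge1/8$. It follows that $t_j>0$, $\alpha_j\ge1/8$ and $\|q_j^\perp\|\le8\|e_j\|$. For small $\lambda$,
\[
1-t_j^2=1-\|q_j\|^2+\|q_j^\perp\|^2\le\sqrt{8\lambda}+64\lambda^2\le3\sqrt\lambda .
\]
In particular $t_j\ge1/2$, which proves (a).

(b) First let $\|\nabla F_v(z)\|\le c_0$. Define $\bar F(t)=\frac\lambda2\sum_jt_j^2/(1-t_j^2)-\Psi(t)$ on the box $\{0<t_j<1,\ 1-t_j^2\le3\sqrt\lambda\}$. The first term has Hessian at least $I/(27\sqrt\lambda)$ there, while $\|\nabla^2\Psi\|\le10$. Fix $\lambda$ so small that $\bar F$ is $1$-strongly convex on the box.

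Since $\|q_j\|$ is bounded away from $1$,
\[
0\le F_v(z)-\bar F(t)\le C\sum_j\|q_j^\perp\|^2,\qquad
|\partial_j\bar F(t)|\le\|e_j\|+C\|q_j^\perp\|^2\le C\|e_j\|.
\]
A global minimizer of $F_v$ also satisfies (a), so $F^*$ is a value of $\bar F$ on the box. Strong convexity now gives $F_v(z)-F^*\le C\|\nabla F_v(z)\|^2$.

If $\|\nabla F_v(z)\|>c_0$, use $\lambda\|z\|\le\|\nabla F_v(z)\|+7\sqrt m$ and $|\Psi|\le3m$. They give $F_v(z)-F^*\le C(m+\|\nabla F_v(z)\|^2)\le Cm\|\nabla F_v(z)\|^2$.
\end{proof}

\subsection{The cost of optimism}

For $R\subseteq[N]$ define
\[
F_{u,R}=\min\{F_v:\ v_l=u_l\text{ for all }l\in R\}.
\]
This function depends on $u$ only through the bits in $R$, and $F_{u,R}\le F_u$. The next lemma is the main estimate. Its bound does not grow with $m$.

\begin{lemma}\label{lem:gap}
Fix $u$ and $z$. Let $R$ contain each coordinate independently with probability $\beta\in(0,1)$, and put $\delta=1-\beta$. Then
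\begin{equation}\label{eq:abs}
\E[F_u(z)-F_{u,R}(z)]\le C\big(\sqrt{\delta/\beta}+m2^{-m/2}\big).
\end{equation}
If $\|\nabla F_u(z)\|\le c_0$, then also
\begin{equation}\label{eq:rel}
\E[F_u(z)-F_{u,R}(z)]\le C(\delta+1/N)\|\nabla F_u(z)\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $v=v(R)$ attain the minimum, with ties broken by a fixed rule. Let $A=\{l:v_l\ne u_l\}$, which is disjoint from $R$. Put
\[
t_j=t_j(z,u),\qquad\rho_j=e^{-a_j|A|},\qquad r_j=\phi_j(v)-\rho_j\phi_j(u).
\]
Primes denote the same objects for an independent copy $R'$. Let $X=|A\cap A'|$. Since $r_j=0$ when $A$ is empty, \eqref{eq:kernel} gives
\begin{equation}\label{eq:gram}
|\langle r_j,r_j'\rangle|\le\Phi_j(X)+3N^{-2}\mathbf 1_{A\ne\emptyset},\qquad
\Phi_j(x):=e^{-a_j(|A|+|A'|-2x)}\big(1-e^{-2a_jx}\big).
\end{equation}

\emph{Proof of \eqref{eq:abs}.} We have $\rho_{j-1}^2=\rho_j$. Also $\rho(2+\rho s)\le2+s$ for $\rho\in[0,1]$ and $s\ge-1$. Therefore
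\[
\Psi(\rho_1t_1,\dots,\rho_mt_m)\le\Psi(t)+1-\rho_1.
\]
Since $t_j(z,v)=\rho_jt_j+\langle q(z_j),r_j\rangle$, \eqref{eq:partials} implies
\begin{equation}\label{eq:gap1}
F_u(z)-F_v(z)\le1-\rho_1+7\sum_j|\langle q(z_j),r_j\rangle|.
\end{equation}
The first term has mean at most $a_1\E|A|\le2\delta$.

Next, $X\le|A\setminus R'|$. Given $R$, the latter is binomial with mean $\delta|A|$ and variance at most $N/4$. The same holds with the two copies exchanged. Thus $X\le X_0+Y$, where $X_0=\delta\min\{|A|,|A'|\}$, $Y\ge0$ and $\E Y\le\sqrt N$.

On $[0,\min\{|A|,|A'|\}]$, the function $\Phi_j$ is increasing and $2a_j$-Lipschitz. With $\omega(x)=\sqrt xe^{-x}$, we obtain
\[
\Phi_j(X)\le2a_jX_0\,e^{-\beta a_j(|A|+|A'|)}+2a_jY
\le\frac{2\delta}{\beta}\,\omega(\beta a_j|A|)\,\omega(\beta a_j|A'|)+2a_jY.
\]
Now use independence, $a_j\sqrt N\le2^{-m}$, and Lemma~\ref{lem:copy}:
\[
\E|\langle q(z_j),r_j\rangle|\le\sqrt{2\delta/\beta}\;\E\,\omega(\beta a_j|A|)+C2^{-m/2}.
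\]
The sum $\sum_{j\in\mathbb Z}\omega(2^jx)$ is bounded uniformly in $x\ge0$. Substituting into \eqref{eq:gap1} proves \eqref{eq:abs}.

\emph{Proof of \eqref{eq:rel}.} If $A\ne\emptyset$, then $1-\rho_j\ge1/N$. So in all cases $N^{-2}\mathbf 1_{A\neq\emptyset}\le(1-\rho_j)/N$, and $\langle\phi_j(u),\phi_j(v)\rangle\le1-(1-\rho_j)/2$. By Lemma~\ref{lem:chain}(a) for $F_u$, we have $t_j\ge1/2$, and hence
\[
t_j(z,v)\le\tilde t_j+|\langle q_j^\perp,r_j\rangle|,\qquad\tilde t_j:=t_j-(1-\rho_j)/4\ge1/4.
\]
All partial derivatives of $\Psi$ are at least $1/16$ on the segment from $\tilde t$ to $t$. Thus
\[
F_u(z)-F_v(z)\le\sum_j\Big(7|\langle q_j^\perp,r_j\rangle|-\frac{1-\rho_j}{64}\Big).
\]
For $A\ne\emptyset$, the bound $|A'|\ge X$ and convexity of $\sinh$ give
\[
\Phi_j(X)\le2e^{-a_j|A|}\sinh(a_jX)\le\frac X{|A|}(1-\rho_j^2).
\]
Put $\theta_j=\E(1-\rho_j)$. Since $\E[X\mid R]\le\delta|A|$, \eqref{eq:gram} yields $\E|\langle r_j,r_j'\rangle|\le(2\delta+3/N)\theta_j$. By Lemma~\ref{lem:copy}, the expected gap is at most
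\[
\sum_j\Big(7\|q_j^\perp\|\sqrt{(2\delta+3/N)\theta_j}-\frac{\theta_j}{64}\Big)\le C(\delta+1/N)\sum_j\|q_j^\perp\|^2.
\]
Lemma~\ref{lem:chain}(a) completes the proof.
\end{proof}

\subsection{The population objective: part (a)}

Let $S$ be the smoothing operator of Lemma~\ref{lem:smooth}, and set
\[
G_u=SF_u,\qquad g_{u,R}=SF_{u,R}.
\]
These functions are $C$-smooth. For a given $x$, let $z=z(x)$ be the maximizer defining $G_u(x)$. This point does not depend on $R$, and
\begin{equation}\label{eq:transfer}
\nabla G_u(x)=\nabla F_u(z)=2\ell(z-x),\qquad
\|\nabla g_{u,R}(x)-\nabla G_u(x)\|^2\le8\ell\,[F_u(z)-F_{u,R}(z)].
\end{equation}

Define the objective $f_u=\E g_{u,R}$, where $R$ has rate $\beta_0$. Choose the absolute constant $\beta_0<1$ close enough to $1$, and $m_0$ large enough, that for every $x$,
\begin{equation}\label{eq:close}
\|\nabla f_u(x)-\nabla F_u(z)\|\le\tfrac12\|\nabla F_u(z)\|.
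\end{equation}
This follows from \eqref{eq:transfer}, using \eqref{eq:abs} when $\|\nabla F_u(z)\|>c_0$ and \eqref{eq:rel} otherwise.

We have $F^*\le f_u(x)\le G_u(x)\le F_u(z)$. At a minimizer $x$ of $F_u$, we have $z=x$, so $\inf f_u=F^*$. Lemma~\ref{lem:chain}(b) and \eqref{eq:close} then give
\[
f_u(x)-F^*\le Cm\|\nabla F_u(z)\|^2\le Cm\|\nabla f_u(x)\|^2.
\]
Finally, $F_u(0)=0$ and $\|\nabla F_u(0)\|=1$ imply $G_u(0)\le1/(2\ell)$. Hence $f_u(0)-F^*\le4m$, and (a) is proved.

\subsection{The samples: part (b)}

Enlarging $k$ by a factor less than $8$, assume $k=8^I$ with $I\ge0$ an integer. For $0\le i\le I$, put
\[
p_i=8^i/k,\qquad\beta_i=16^{-i}\beta_0.
\]
A sample $\xi$ consists of independent variables $U_1,\dots,U_N\sim\mathrm{Unif}[0,1]$ and $\chi_i\sim\mathrm{Bernoulli}(p_i)$. Note that $\chi_I=1$. Let $R_i=\{l:U_l\le\beta_i\}$ and $g_i=g_{u,R_i}$. Define
\begin{equation}\label{eq:sample}
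f_u(\cdot,\xi)=g_I+\sum_{i<I}\frac{\chi_i}{p_i}(g_i-g_{i+1})
=g_0+\sum_{i<I}\Big(\frac{\chi_i}{p_i}-1\Big)(g_i-g_{i+1}).
\end{equation}
The coefficients in the last sum are independent and centered, with variances at most $1/p_i$. So the mean of \eqref{eq:sample} is $f_u$.

By \eqref{eq:abs} and \eqref{eq:transfer}, $\E\|\nabla g_i(x)-\nabla G_u(x)\|^2\le C4^i$. The gradient variance is therefore at most
\[
\E\|\nabla f_u(x,\xi)-\nabla G_u(x)\|^2\le C+C\sum_{i<I}4^i/p_i\le Ck.
\]
Since every $g_i$ is $C$-smooth, the same expansion gives
\[
\E\|\nabla f_u(x,\xi)-\nabla f_u(y,\xi)\|^2\le C\Big(1+\sum_{i<I}1/p_i\Big)\|x-y\|^2\le Ck\|x-y\|^2.
\]
For $k=1$, the sample is just $g_0$. This proves (b).

\subsection{What the samples reveal: part (c)}

Draw $u$ uniformly. For one sample, let $J=\min\{i:\chi_i=1\}$. The sets $R_i$ are nested and decreasing. So the first expression in \eqref{eq:sample} is determined by $\xi$ and the bits of $u$ in $R_J$. Give this information to the estimator for all $n$ samples. The remaining bits are conditionally independent and uniform.

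Given the indices $J_1,\dots,J_n$, each bit remains hidden independently with probability $\pi=\prod_{s\le n}(1-\beta_{J_s})$. Moreover,
\[
\E\log\frac1\pi\le n\sum_i\frac{p_i\beta_i}{1-\beta_0}\le\frac{Cn}k.
\]
For $n\le cmk$, Markov's inequality gives $\pi\ge2^{-m/20}$ except with probability $1/200$.

Let $u'$ be a conditionally independent copy of $u$ given the data. For $j\ge m/10$,
\[
\E e^{-a_jh(u,u')}=\E\Big(1-\frac\pi2(1-e^{-a_j})\Big)^N
\le\E e^{-\pi2^j/4}\le\frac1{200}+\exp(-2^{m/20}/4).
\]
Apply Lemma~\ref{lem:copy} conditionally on the data and the estimator's randomness, and then use Jensen's inequality and \eqref{eq:kernel}. For large $m_0$, this gives $\E|t_j(\hat x,u)|\le1/10$ for all $j\ge m/10$. Hence $\E\sum_j|t_j(\hat x,u)|\le m/5$, and with probability at least $1/2$,
\begin{equation}\label{eq:fail}
\sum_j|t_j(\hat x,u)|<0.4\,m.
\end{equation}

Suppose that $\|\nabla f_u(\hat x)\|\le c_0/2$, and put $z=z(\hat x)$. By \eqref{eq:close}, $\|\nabla F_u(z)\|\le c_0$. By \eqref{eq:transfer}, $\|z-\hat x\|\le c_0$. Lemma~\ref{lem:chain}(a) then forces every $t_j(\hat x,u)\ge0.4$. So \eqref{eq:fail} implies $\|\nabla f_u(\hat x)\|>c_0/2$.

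Also, $g_{u,R}\ge F_{u,R}$ and \eqref{eq:abs} give $f_u\ge F_u-C$. On the event \eqref{eq:fail},
\[
f_u(\hat x)\ge-3\sum_j|t_j(\hat x,u)|-C\ge-1.2m-C\ge F^*+m/2.
\]
Averaging over $u$ yields a single member of the family on which both conclusions hold with probability at least $1/2$. \qed

\section{Optimal Sample Complexity: Proofs of the Corollaries}

Replace the samples of Theorem~\ref{thm:main} by $\gamma rf(x/r,\xi)$. The new problem has:
\begin{itemize}
\item smoothness constant $C\gamma/r$ and mean-square smoothness constant $C\gamma\sqrt k/r$;
\item variance at most $C\gamma^2k$ and initial gap at most $C\gamma rm$;
\item P\L\ constant at least $c\gamma/(rm)$.
\end{itemize}
With $n\le cmk$ samples, the gradient norm is at least $c\gamma$ and the excess risk is at least $\gamma rm/2$, with probability at least $1/2$. Below we always take $k=c\sigma^2/\gamma^2$, which is at least $1$ under the stated hypotheses.

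\begin{proof}[Proof of Corollary~\ref{cor:stat}]
Take $\gamma=C\eps$. Use $r=C\gamma/L$ for $\NV$ and $r=C\sigma/L$ for $\NS$. Let $m=\lfloor c\min\{\Delta/(\gamma r),\log2d\}\rfloor$. If $m\ge m_0$, the bound $cmk$ is the claim.

Otherwise it suffices to prove $\Omega(\sigma^2/\eps^2)$. Take $f(x,\xi)=\frac L2\|x\|^2-\xi x_1$ with $\xi\sim\mathcal N(\pm2\eps,\sigma^2)$. The two sets of acceptable outputs are disjoint, and distinguishing the two means needs $\Omega(\sigma^2/\eps^2)$ samples.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pl}]
Take $r=c\gamma/(\mu m)$, so that Assumption~\ref{a:pl} holds. Then take $\gamma=C\sqrt{\mu\eps}$, so that $\gamma rm/2>\eps$. The initial gap is $O(\eps)$, and $k=\Theta(\nu)$. The two smoothness constants are $O(\mu m)$ and $O(\mu m\sqrt\nu)$. We may therefore choose $m=\lfloor c\min\{\kappa,\log2d\}\rfloor$ and $m=\lfloor c\min\{\kappa/\sqrt\nu,\log2d\}\rfloor$, respectively.

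If $m<m_0$, use $f(x,\xi)=\frac\mu2\|x\|^2-\xi x_1$ with $\xi\sim\mathcal N(\pm2\sqrt{\mu\eps},\sigma^2)$. This gives $\Omega(\nu)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:manifold}]
Start from the unscaled instance and subtract $f(0,\xi)$ from each sample. Then $f(x)\ge\frac\lambda2\|x\|^2-4m$, so $f>0$ outside a ball of radius $\varrho=C\sqrt m$.

Let $\theta:\R^d\to[0,1]$ be a smooth radial cutoff, equal to $1$ on this ball and to $0$ outside its double, with $\|\nabla\theta\|\le C/\varrho$ and $\|\nabla^2\theta\|\le C/\varrho^2$. Use the samples $\theta f(\cdot,\xi)+1-\theta$. Their mean has the same sublevel set $\{f\le0\}$ as $f$, and equals $f$ near that set.

On the doubled ball, $\|\nabla f\|\le C\varrho$ and $|f|\le C\varrho^2$. Integrating the variance bound gives $\|f(x,\cdot)-f(x)\|_{L^2}\le C\varrho\sqrt k$. By the product rule, the smoothness, variance and initial-gap bounds are preserved up to constants.

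Now use normal coordinates with flatness radius greater than $2\varrho$, and extend the samples by the constant $1$. Gradient norms change by at most a factor $\sqrt2$. The covariant derivative of the gradient gains a Christoffel term. Its size is $O(1)$ for the mean, and $O((\varrho+\sqrt k)/\varrho)$ in $L^2$ for the samples. Integrating along geodesics preserves both smoothness bounds.

Finally, rescale as in Corollary~\ref{cor:stat}. Then $m=\Theta(T)$, and the required radius is $2\varrho r=O(\Delta/(\eps\sqrt T))$.
\end{proof}

\section{Hyperbolic Space}

\begin{proof}[Proof of Theorem~\ref{thm:hyp}]
Let $N=d-1$. Use coordinates $x=(s,y)\in\R\times\R^N$, with metric $ds^2+e^{2s}\|dy\|^2$ and $x^0=(0,0)$. Distances are given by
\begin{equation}\label{eq:dist}
2\cosh\dist(x,x')=e^{s-s'}+e^{s'-s}+e^{s+s'}\|y-y'\|^2.
\end{equation}
For $u\in\{\pm N^{-1/2}\}^N$ and $R\subseteq[N]$, define
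\[
Q_R=e^{2s}\sum_{l\in R}(y_l-u_l)^2,\qquad h_R=\log(1+Q_R),\qquad
g_R=-s+\log(1+e^{2(s-m)})+3h_R.
\]
A sample is $k\chi g_R$, where $\chi\sim\mathrm{Bernoulli}(1/k)$ and, independently, $R$ has rate $2/3$. Thus $f=\E g_R$.

\emph{Smoothness and variance.} We have $h_R=2\log\cosh r$, where $r$ is the distance to the totally geodesic submanifold $\{y_l=u_l,\ l\in R\}$. The Hessian eigenvalues of $\log\cosh r$ lie in $\{\cosh^{-2}r,\tanh^2r,1\}$. Hence $h_R$ is convex, $2$-Lipschitz and $2$-smooth.

The function $s$ has unit gradient, and its Hessian is the projection orthogonal to that gradient. So the first two terms of $g_R$, whose sum is $\log(2\cosh(s-m))-m$, form a $1$-Lipschitz, $1$-smooth function. Therefore $g_R$ is $7$-Lipschitz and $7$-smooth, which proves (b).

\emph{Convexity.} Fix a point on a geodesic, and use dots for derivatives along it. Then
\[
\ddot h_R=\frac{P(R)}{(1+Q_R)^2},\qquad P(R):=(1+Q_R)\ddot Q_R-\dot Q_R^2\ge0.
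\]
Let $\bar P(\beta)$ be the mean of $P(R)$ when $R$ has rate $\beta$. This is a polynomial of degree at most two, nonnegative on $[0,1]$, with $\bar P(0)=0$. Its third difference vanishes, so
\[
\bar P(1)=3\bar P(2/3)-3\bar P(1/3)\le3\bar P(2/3).
\]
Since $Q_R\le Q_{[N]}$, it follows that $3\E h_R-h_{[N]}$ is convex. The function $-s+h_{[N]}$ is the Busemann function of the boundary point $u$, so it is convex. The function $\log(1+e^{2(s-m)})$ is an increasing convex function of the convex function $s$. These three functions sum to $f$.

\emph{Growth.} Concavity of the logarithm gives $\E h_R\ge\frac23h_{[N]}$. With $x^*=(m,u)$, \eqref{eq:dist} yields
\[
f(x)\ge-s+\log\big(1+e^{2(s-m)}+Q_{[N]}\big)=-m+\log\big(2\cosh\dist(x,x^*)\big),
\]
with equality at $x^*$. Thus $x^*$ minimizes $f$, and $f(x)-f^*\ge\log\cosh\dist(x,x^*)$. Direct substitution gives $\dist(x^0,x^*)\le m+2$ and $f(x^0)-f^*\le m+3$. This proves (a).

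\emph{Information.} Draw $u$ uniformly. If $n\le mk/20$, then with probability at least $0.9$, the number $n'$ of samples with $\chi=1$ is at most $m/2$. Given $n'$, each coordinate is hidden independently with probability $3^{-n'}$.

Write $\hat x=(\hat s,\hat y)$, and regard the sign of zero as positive. The number of hidden coordinates on which $\hat y$ has the wrong sign is $\mathrm{Binomial}(N,3^{-n'}/2)$. Since $N\ge3^m$, Chebyshev's inequality shows that, with overall probability at least $1/2$,
\[
\|\hat y-u\|^2\ge3^{-m/2}/4\ge e^{-m}.
\]
On this event, \eqref{eq:dist} and the arithmetic--geometric mean inequality give
\[
\cosh\dist(\hat x,x^*)\ge e^m\|\hat y-u\|\ge e^{m/2}.
\]
Hence $f(\hat x)-f^*\ge m/2$. With $r=\dist(\hat x,x^*)\ge m/2$, convexity gives $\|\nabla f(\hat x)\|\ge(\log\cosh r)/r\ge1/2$. Averaging over $u$ proves (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hyp}]
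For (a), multiply the samples by $3\eps$, and take $k=(\sigma/(21\eps))^2$ and $m=\lfloor\Delta/(3\eps)\rfloor-3$. The upper bound is Theorem~\ref{thm:upper}.

For (b), take $m=\lfloor D\rfloor-2$ and $k=20n/m$, and multiply the samples by $G/(7\sqrt k)$. The expected excess risk is then at least $cGm\sqrt{m/n}\ge cGD\sqrt{\zeta/n}$. Conversely, Zhang and Sra \cite{ZS} show that the projected stochastic subgradient method attains $O(GD\sqrt{\zeta/n})$ for a geodesically convex objective on a ball of radius $D$, when the curvature lies in $[-1,0]$ and the stochastic gradients have second moment at most $G^2$.
\end{proof}

\section{Auxiliary Results}

\begin{lemma}\label{lem:copy}
Let $W,W'$ be independent copies of a bounded random vector. For every fixed vector $w$,
\[
\E|\langle w,W\rangle|\le\|w\|\,(\E|\langle W,W'\rangle|)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $s=\operatorname{sign}\langle w,W\rangle$, and define $s'$ likewise. The left side equals $\langle w,\E sW\rangle$, and $\|\E sW\|^2=\E ss'\langle W,W'\rangle\le\E|\langle W,W'\rangle|$.
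\end{proof}

\begin{lemma}\label{lem:smooth}
Let $H$ be a minimum of finitely many $\ell$-smooth functions on $\R^d$, and define
\[
SH(x)=\max_z\{H(z)-\ell\|z-x\|^2\}.
\]
The maximizer $z_H(x)$ is unique, $SH\ge H$, and $SH$ is $6\ell$-smooth with $\nabla SH(x)=2\ell(z_H(x)-x)$. If $F\ge H$ is $\ell$-smooth and $z=z_F(x)$, then $\nabla SF(x)=\nabla F(z)$ and
\[
\|\nabla SH(x)-\nabla SF(x)\|^2\le8\ell\,[F(z)-H(z)].
\]
\end{lemma}
\begin{proof}
The function $\ell\|z\|^2-H(z)$ is a maximum of $\ell$-strongly convex functions, so it is $\ell$-strongly convex. Its convex conjugate at $2\ell x$ equals $SH(x)+\ell\|x\|^2$. This gives uniqueness, the gradient formula, and that $z_H$ is $2$-Lipschitz. Choosing $z=x$ shows $SH\ge H$.

First-order optimality gives $\nabla F(z)=2\ell(z-x)$. With $z'=z_H(x)$, strong concavity and $F\ge H$ give
\[
F(z)-\ell\|z-x\|^2-\tfrac\ell2\|z'-z\|^2
\ge F(z')-\ell\|z'-x\|^2\ge SH(x)\ge H(z)-\ell\|z-x\|^2.
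\]
Hence $\|z'-z\|^2\le2[F(z)-H(z)]/\ell$. Multiplying by $4\ell^2$ completes the proof.
\end{proof}

\end{document}
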